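# Threshold Scheduling Can Fail for Risk-Sensitive Remote Estimation When the Channel State Is Delayed by One Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Singh proved that a threshold policy minimizes an exponential cost for remote estimation of a scalar Gaussian autoregressive process over a Gilbert-Elliott channel, when the sensor probes the channel before each decision. In the risk-neutral problem, probing can be replaced by knowledge of the previous channel state. We show that the risk-sensitive theorem has no such extension. We keep the source, estimator and cost, assume that the optimal cost is finite, and delay the channel state by one slot. For every source with coefficient $a\ne0$, every positively correlated channel and every horizon $T\ge3$, there is an interval of transmission prices on which no threshold policy is optimal. After a bad slot, and before the last one, the optimal sensor then transmits at some moderate errors and is silent at all large ones. For stable sources below the critical risk level, the loss of every threshold policy on such an interval grows linearly in $T$. For $|a|\ge1$, there are channels and prices for which the optimal transmission set has at least $\lfloor (T-1)/4\rfloor$ components. The loss of the best threshold policy, in the worst case over sources, channels and initial states, is exactly the price of $T-1$ transmissions. Thresholds remain optimal for memoryless channels, and for positively correlated channels outside an explicit window of prices.

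## I. Introduction

A sensor observes an autoregressive (AR) process and pays a price $\lambda$ for each attempt to send its value to a remote estimator over a bursty channel. Dutta and Singh [1] minimize the expected exponential of the sum of these payments and the squared estimation errors. They prove that it is optimal to transmit when the error exceeds a threshold.

Their sensor probes the channel, so it knows beforehand whether an attempt will succeed. Probing consumes resources, and one would like to do without it. The mildest relaxation reveals the channel state one slot late. For the risk-neutral cost and a nonnegatively correlated channel, thresholds remain optimal under this delay [2]. We show that they can fail for the risk-sensitive cost, and we measure the failure.

### A. Risk-Sensitive Scheduling Without Probing

Let $\gamma>0$ be the risk-sensitivity parameter. Each attempt multiplies the exponential cost by $L=e^{\gamma\lambda}$, whether or not it succeeds. When the error is very large, almost all of the expected cost comes from the event that nothing is delivered. An attempt lowers the probability of that event but raises its cost.

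Suppose that two slots remain and the previous slot was bad. Let $q_0$ and $q_1$ be the probabilities of a bad slot after a bad and a good slot, respectively. Attempting in both slots gives the event of no delivery the weight $L^2q_0^2$. Attempting only in the second gives it the weight $L(q_0^2+(1-q_0)q_1)$. Waiting is therefore better once $L$ exceeds
$$L_\star:=1+\frac{q_1(1-q_0)}{q_0^2}.\tag{1}$$
If only the present slot mattered, an attempt at a large error would pay off whenever $L<1/q_0$. A bursty channel has $q_1<q_0$, and hence $L_\star<1/q_0$. Between these two values, an error that matters for one slot can justify an attempt while a larger error that matters for two does not.

### B. Literature Review

*Risk-neutral remote estimation:* Lipsa and Martins [3] proved that a threshold scheduler and a Kalman-like estimator are jointly optimal over an ideal channel. Ren et al. [4] treat fading channels whose current state is known. Chakravorty and Mahajan [2, Theorem 3, Corollary 1] obtain thresholds for stochastically monotone Markov channels whose state is known after one slot. Theirs is the risk-neutral counterpart of our model. When the sensor receives only acknowledgments, [5], [6] obtain a threshold in its belief about the channel.

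*Departures from the symmetric threshold rule:* Molin and Hirche [7] show that an asymmetric trigger with a biased estimator can do better under bimodal noise. Gao, Akyol and Başar [8] show that symmetric scheduling can be suboptimal with several channels. Our examples have one channel, Gaussian noise and a fixed estimator. Their optimal policies are symmetric, and what fails is monotonicity.

*Risk-sensitive control:* The exponential criterion goes back to [9], [10]. The Riccati recursion used below and its breakdown at high risk levels are classical [10], [11]. Structured policies under this criterion are studied in [12], and threshold theorems are known for a queueing problem [13] and for remote estimation with probing [1]. Examples in which risk sensitivity changes the optimal policy of a Markov decision process (MDP) appear in [14]. We know of no earlier example in which it destroys the threshold structure of remote estimation.

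### C. Contributions

With probing, a sensor that transmits is sure to reset the error. The cost of transmitting is then independent of the error, and monotonicity of the value function suffices [1]. With delay, both actions have costs that increase with the error, and the decision depends on a weighted difference of two value functions. We analyze this difference. Throughout, the estimator is that of [1], $0<q_1\le q_0<1$, and the optimal cost is finite.

(1) A threshold is always optimal after a good slot. After a bad slot it is optimal outside an explicit window of prices, which is empty for a memoryless channel (Theorem 1).

(2) Let $a\neq0$ and $q_1<q_0$. After a bad slot, with at least two slots left, the optimal sensor transmits at all large errors if $L\le L_\star$ and at none if $L>L_\star$. For $L$ slightly above $L_\star$ and $T\ge3$, no threshold policy is optimal (Theorem 2). If also $|a|<1$ and $2\gamma\sigma^2<(1-|a|)^2$, where $\sigma^2$ is the noise variance, the loss from any fixed initial state grows linearly in $T$ (Theorem 3).

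(3) No fixed number of thresholds suffices. For $|a|\ge1$, a nearly memoryless channel and $L=L_\star$, the transmission set has at least $\lfloor (T-1)/4\rfloor$ components during the first half of the horizon (Theorem 4).

(4) In the worst case over sources, channels and initial states, the best threshold policy loses exactly $(T-1)\lambda$ (Theorem 5).

*Notation:* $z_+=\max\{z,0\}$. We write $\mathcal I$ for the set of even, nonnegative functions on $\mathbb R$ that are nondecreasing on $[0,\infty)$.

## II. Problem Formulation

### A. System Model

The source is $X(t+1)=aX(t)+w(t)$, with $w(t)$ i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$. The channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the source. An attempt, $u(t)=1$, succeeds if and only if $c(t)=1$. Let
$$q_c:=\mathbb P(c(t)=0\mid c(t-1)=c),\qquad 0<q_1\le q_0<1.$$
In the notation of [1], $q_0=1-p_{01}$ and $q_1=p_{10}$. The channel is memoryless if $q_1=q_0$ and positively correlated if $q_1<q_0$.

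The estimate is $\hat X(t)=X(t)$ after a delivery, and $\hat X(t)=a\hat X(t-1)$ otherwise. The error $\Delta(t):=X(t)-a\hat X(t-1)$ therefore satisfies
$$\Delta(t+1)=(1-u(t)c(t))\,a\Delta(t)+w(t).$$
A policy $\phi$ chooses $u(t)\in\{0,1\}$, for $t=1,\dots,T$, from the errors up to time $t$ and the actions and channel states up to time $t-1$. The only substantive change from [1] is that $c(t)$ is not available.

### B. Risk-Sensitive Cost

The cost of slot $t$ is $d(t):=\lambda u(t)+(1-u(t)c(t))\Delta(t)^2$, where $\lambda>0$. For the initial state $(\Delta(1),c(0))=(x,c)$, let
$$J_T(x,c;\phi):=\frac1\gamma\ln\mathbb E_\phi\, e^{\gamma\sum_{t=1}^Td(t)},\qquad J_T^\star(x,c):=\inf_\phi J_T(x,c;\phi).$$
Put $L:=e^{\gamma\lambda}$ and $\theta:=2\gamma\sigma^2$, and define
$$r_0:=0,\qquad r_{n+1}:=1+\frac{a^2r_n}{1-\theta r_n}.\tag{2}$$

**Assumption 1.** $\theta r_n<1$ for $1\le n\le T-1$.

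This assumption is in force throughout. It involves neither $\lambda$ nor the channel, and for given $a$ and $T$ it holds when $\theta$ is small. We will see that it is equivalent to $J_T^\star<\infty$.

Replacing $(\Delta,w,\lambda)$ by $(\sqrt\gamma\Delta,\sqrt\gamma w,\gamma\lambda)$ reduces the problem to $\gamma=1$. This multiplies $J_T$ by $\gamma$ and preserves $L$ and $\theta$. By symmetry of the noise, the sign of $a$ is irrelevant. In Section III and in all proofs we therefore take $\gamma=1$ and $a\ge0$.

## III. MDP Formulation

The problem is an MDP with state $s(t):=(\Delta(t),c(t-1))$. Define the operator
$$(\mathcal Pg)(x):=e^{x^2}\,\mathbb E\,g(ax+w).$$
Completing the square gives, for $\theta r<1$,
$$\mathbb E\big[e^{r(m+w)^2}g(m+w)\big]=\frac{e^{rm^2/(1-\theta r)}}{\sqrt{1-\theta r}}\,\mathbb E\,g(Y),\qquad Y\sim\mathcal N\Big(\frac{m}{1-\theta r},\frac{\theta}{2(1-\theta r)}\Big).\tag{3}$$
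Hence the expected exponential of the squared errors over $n$ slots without a delivery is
$$N_n(x):=(\mathcal P^n1)(x)=e^{r_nx^2}\prod_{j<n}(1-\theta r_j)^{-1/2}.$$
Under Assumption 1, never transmitting has finite cost. If the assumption fails, then $\mathcal P^T1=\infty$. Every policy then has infinite cost, because all $T$ slots are bad with positive probability.

### A. Value Iteration

Let $V_n^c(x)$ be the least expected exponential cost from state $(x,c)$ with $n$ slots left, so that $V_0^c=1$. Set
$$A_n:=\mathcal PV_{n-1}^0,\qquad B_n:=\mathcal PV_{n-1}^1,\qquad K_n:=B_n(0).$$
Conditioning on the current channel state and using backward induction gives $V_n^c=\min_uQ_n^c(\cdot\,;u)$, where
$$Q_n^c(\cdot\,;0)=q_cA_n+(1-q_c)B_n,\qquad Q_n^c(\cdot\,;1)=L\big[q_cA_n+(1-q_c)K_n\big].\tag{4}$$
A policy is optimal if and only if it almost surely chooses minimizing actions. With $k_c:=(L-1)q_c/(1-q_c)$, we have
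$$Q_n^c(\cdot\,;0)-Q_n^c(\cdot\,;1)=(1-q_c)\,(B_n-k_cA_n-LK_n).\tag{5}$$
All these functions are even, so we may restrict attention to $x\ge0$, as in the folded MDP of [1]. The *transmission set* is
$$S_n^c:=\{x\ge0:\ B_n(x)-k_cA_n(x)>LK_n\}.$$
The right side of (5) is real-analytic, since it is built from Gaussian convolutions, and it is negative at $x=0$. The two actions therefore tie at only finitely many points of any bounded interval.

### B. Comparing the Two Channel States

Let $\varepsilon:=1-q_1/q_0$. Directly from (4),
$$Q_n^1(\cdot\,;u)-\frac{q_1}{q_0}Q_n^0(\cdot\,;u)=\begin{cases}\varepsilon B_n,&u=0,\\ \varepsilon LK_n,&u=1.\end{cases}\tag{6}$$

**Lemma 1.** For $1\le n\le T$ and $c\in\{0,1\}$:

a) $V_n^c,A_n,B_n$ belong to $\mathcal I$, and their ratios to $N_n$ are nonincreasing in $|x|$.

b) Each of these functions lies between $q_1^nN_n$ and $N_n$. Also $K_n\ge1$ and $K_ne^{x^2}\le B_n(x)\le K_ne^{r_nx^2}$.

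c) $V_n^1\le V_n^0\le A_n$ and $B_n\le A_n\le (q_0/q_1)B_n$.

d) $V_n^1-(q_1/q_0)V_n^0\ge\varepsilon K_n$.

*Proof.* a) For fixed variance, the modulus of a Gaussian variable is stochastically increasing in the modulus of its mean. Thus $g\in\mathcal I$ implies $e^{-x^2}\mathcal Pg\in\mathcal I$. By (3), if $g$ is even and $g/N_{n-1}$ is nonincreasing in $|x|$, then so is $\mathcal Pg/N_n$. Positive constants have both properties in a), and positive combinations and minima preserve them. The claim follows by induction from (4).

b) The first statement follows by induction from $q_1A_n\le V_n^c\le Q_n^c(\cdot\,;0)$. Costs are nonnegative, so $K_n\ge1$. The bounds on $B_n$ follow from the monotonicity of $e^{-x^2}B_n$ and $B_n/N_n$.

d) Take the action $u$ that attains $V_n^1(x)$. Then use $V_n^0\le Q_n^0(\cdot\,;u)$, (6) and $B_n\ge K_n$.

c) Suppose that $V_{n-1}^1\le V_{n-1}^0\le(q_0/q_1)V_{n-1}^1$, which is true for $n=1$. Applying $\mathcal P$ gives the bounds on $A_n$. Since $A_n\ge B_n\ge K_n$, both expressions in (4) are nondecreasing in $q_c$, and the first is at most $A_n$. Hence $V_n^1\le V_n^0\le A_n$. Part d) completes the induction. ∎

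The decision after a bad slot is governed by
$$G_n:=V_n^1-k_0V_n^0,\qquad D_n:=\mathcal PG_{n-1}=B_n-k_0A_n,$$
because $S_n^0=\{x\ge0:D_n(x)>LK_n\}$.

## IV. Structural Results

**Definition 1 (Threshold policy).** A policy is a *threshold policy* if there are numbers $\tau_t(c)\in[0,\infty]$ such that $u(t)=1$ if and only if $|\Delta(t)|\ge\tau_t(c(t-1))$.

### A. Where Thresholds Remain Optimal

Let $L_-:=q_0/(q_0-q_1(1-q_0))$. If $q_1<q_0$, then $1<L_-<L_\star<1/q_0$. If $q_1=q_0$, then $L_-=L_\star=1/q_0$.

**Theorem 1.** Each $S_n^1$ is empty or a half-line. The same holds for $S_n^0$ if $L\notin(L_-,1/q_0)$, and a threshold policy is then optimal. In particular, a threshold policy is optimal at every price if the channel is memoryless.

*Proof.* If $Lq_c\ge1$, then $k_c\ge1$, and $S_n^c$ is empty because $B_n\le A_n$. We may therefore assume that $\rho:=Lq_1<1$. We show by induction that
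$$V_n^0-V_n^1\in\mathcal I,\qquad V_n^1-\rho V_n^0\in\mathcal I.\tag{7}$$
This holds for $n=0$. If it holds for $n-1$, then $E:=A_n-B_n$ and $F:=B_n-\rho A_n$ belong to $\mathcal I$. Since $k_1\le k_0$, we have $S_n^0\subseteq S_n^1$, which leaves three cases.

Case i): $x\notin S_n^1$. Then
$$V_n^0-V_n^1=(q_0-q_1)E,\qquad V_n^1-\rho V_n^0=F+\big(q_1+\rho(1-q_0)\big)E.$$

Case ii): $x\in S_n^1\setminus S_n^0$. Up to additive constants,
$$V_n^0-V_n^1=F+q_0E,\qquad V_n^1-\rho V_n^0=\rho(1-q_0)E.$$

Case iii): $x\in S_n^0$, which requires $Lq_0<1$. Up to additive constants,
$$V_n^0-V_n^1=L(q_0-q_1)A_n,\qquad V_n^1-\rho V_n^0=\rho(1-Lq_0)A_n.$$

All six expressions are nondecreasing on $[0,\infty)$. The functions in (7) are continuous, and the case changes finitely often on bounded intervals, so they are nondecreasing too. Case i) applies at $x=0$ and shows that they are nonnegative. This proves (7).

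It follows that $B_n-kA_n=F+(\rho-k)A_n\in\mathcal I$ whenever $k\le\rho$. Finally, $k_1\le\rho$ is equivalent to $Lq_1\le1$, and $k_0\le\rho$ is equivalent to $L\le L_-$. ∎

### B. Silence at Large Errors

Define
$$\delta:=q_0k_0-q_1=\frac{q_0^2\,(L-L_\star)}{1-q_0}.$$

**Theorem 2.** Let $a\ne0$, $q_1<q_0$ and $2\le n\le T$.

a) If $L\le L_\star$, then $S_n^0$ contains all sufficiently large $x$.

b) If $L>L_\star$, then $S_n^0$ contains no $x$ with $\gamma a^2x^2\ge\ln(L/\delta)$.

c) There is $L'>L_\star$ such that, for $L\in(L_\star,L')$, all the sets $S_2^0,\dots,S_T^0$ are nonempty and bounded. For these prices and $T\ge3$, no threshold policy is optimal from any initial state.

*Proof.* Let $m=n-1\ge1$. Since $k_0=(q_1+\delta)/q_0$, Lemma 1 d) gives
$$G_m\ge\varepsilon K_m-(\delta/q_0)V_m^0.\tag{8}$$

a) Here $\delta\le0$, so $D_n(x)\ge\varepsilon e^{x^2}$, which tends to infinity.

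b) By Lemma 1 c),
$$Q_m^0(\cdot\,;0)\ge\big(q_0+(1-q_0)q_1/q_0\big)A_m=q_0L_\star A_m.$$
Also $Q_m^0(\cdot\,;1)\ge q_0LA_m$, and so $V_m^0\ge q_0L_\star A_m$. On the other hand, $V_m^1\le Lq_1A_m+LK_m$. From (1) we have $q_1(L-L_\star)=\delta(L_\star-1)$, and therefore
$$k_0q_0L_\star-Lq_1=\delta L_\star-q_1(L-L_\star)=\delta.$$
Thus $G_m\le LK_m-\delta A_m\le K_m(L-\delta e^{x^2})$. Applying $\mathcal P$ and Jensen's inequality yields
$$D_n(x)\le K_me^{x^2}\big(L-\delta e^{a^2x^2}\big),\tag{9}$$
which proves b).

c) Choose $\bar r\ge\max_{j\le T}r_j$ and $\kappa\ge\max_{j<T}(1-\theta r_j)^{-1/2}$. Define $x_0>0$ by $\varepsilon e^{x_0^2}=3\kappa/q_1$, and let $I_1:=[x_0,x_0+1]$. Choose $L'\in(L_\star,1/q_0)$ so that $\delta\le e^{-\bar r(x_0+1)^2}$ for $L<L'$.

By Lemma 1, $V_m^1\le V_m^0\le(q_0/q_1)K_me^{r_mx^2}$. Hence (3) gives $LK_n\le(\kappa/q_1)K_m$. Applying $\mathcal P$ to (8), we obtain for $x\in I_1$
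$$D_n(x)\ge K_m\Big(\varepsilon e^{x^2}-\frac{\delta\kappa}{q_1}e^{\bar rx^2}\Big)\ge\frac{2\kappa}{q_1}K_m\ge2LK_n.\tag{10}$$
So $I_1\subset S_n^0$. By (9), there is a unit interval $I_2$ to the right of $I_1$, independent of $n$, on which $D_n\le0$.

Any threshold rule is either silent on all of $I_1$ or transmits on all of $I_2$. In slot $2$, the previous channel state is $0$ with positive probability, and the error has a positive density. If $T\ge3$, a threshold policy therefore takes a strictly suboptimal action with positive probability. ∎

**Example.** The effect can be checked by hand in the limit $\sigma\to0$. Take $\gamma=1$, $a=1/2$, $L=2$, $q_0=1/3$ and $q_1=1/30$. With $f=e^{x^2/4}$, the condition $x\in S_2^0$ becomes
$$f^4\Big[\min\Big\{f,\frac{f+29}{15}\Big\}-\frac12\min\Big\{f,\frac{2f+4}3\Big\}\Big]>2.$$
To two decimals, this is $1.05<x<2.49$.

We next show that the loss accumulates over time. The proof uses the standard change of measure by the value function from risk-sensitive control; see, e.g., [15]. Apart from equality, the condition on $\theta$ below is necessary for the cost to be finite at all horizons, by Lemma 2 a) in the appendix.

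**Theorem 3.** Let $0<|a|<1$, $\theta<(1-|a|)^2$ and $q_1<q_0$. Then Assumption 1 holds for all $T$, and $L'$ can be chosen independently of $T$. For each $L\in(L_\star,L')$ and each initial state $(x,c)$, there is $\eta>0$ such that
$$J_T(x,c;\phi)-J_T^\star(x,c)\ge\eta\,(T-2)$$
for all $T\ge3$ and all threshold policies $\phi$.

*Proof.* The map in (2) is increasing, and it sends $\hat r:=(1-a)/\theta$ to $\bar r:=1+a\hat r$. The hypothesis on $\theta$ says that $\bar r<\hat r$. Hence $r_n\le\bar r$ for all $n$, and $\alpha:=a/(1-\theta\bar r)<1$. With $\kappa=(1-\theta\bar r)^{-1/2}$, the choices of $L'$, $I_1$ and $I_2$ above do not depend on $T$. All constants below are independent of $T$, $t$ and $\phi$.

Write $V_n(s)$ and $Q_n(s;u)$ for a state $s$. Define a probability measure $\tilde{\mathbb P}$ by the density
$$\prod_{t=1}^T\frac{e^{d(t)}\,V_{T-t}(s(t+1))}{Q_{T-t+1}(s(t);u(t))}$$
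with respect to the law under $\phi$. Each factor has conditional mean one. Let
$$\ell(t):=\ln\frac{Q_{T-t+1}(s(t);u(t))}{V_{T-t+1}(s(t))}\ge0.$$
Telescoping and Jensen's inequality give
$$J_T(x,c;\phi)-J_T^\star(x,c)=\ln\tilde{\mathbb E}\,e^{\sum_t\ell(t)}\ge\sum_{t=2}^{T-1}\tilde{\mathbb E}\,\ell(t).\tag{11}$$

Under $\tilde{\mathbb P}$, given the past and $c(t)$, the error $\Delta(t+1)$ has density proportional to $e^{-(y-m)^2/\theta}V_{T-t}^{c(t)}(y)$, where $m\in\{0,a\Delta(t)\}$. This is the Gaussian law in (3), with $r=\bar r$, reweighted by $e^{-\bar ry^2}V_{T-t}^{c(t)}(y)$. By Lemma 1 a), the weight is nonincreasing in $|y|$, so it cannot increase the second moment. Therefore
$$\tilde{\mathbb E}\,\Delta(t+1)^2\le\alpha^2\,\tilde{\mathbb E}\,\Delta(t)^2+\theta\kappa^2/2.$$
It follows that there is $R$ with $\tilde{\mathbb P}(|\Delta(t)|\le R)\ge1/2$ for all $t$.

Since $A_n\ge B_n\ge K_n$, the event $c(t)=0$ has conditional $\tilde{\mathbb P}$-probability at least $q_1$ under either action. Moreover, $V_n^0(0)\le V_n^0(y)\le V_n^0(0)e^{\bar ry^2}$. So, given the past, on the event that $|\Delta(t)|\le R$ and $c(t)=0$, the density of $\Delta(t+1)$ is bounded below on $I_1\cup I_2$ by a positive constant. Hence there is $\eta_1>0$ such that
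$$\tilde{\mathbb P}\big(s(t)\in I_i\times\{0\}\big)\ge\eta_1\qquad(i=1,2,\ \ t\ge2).$$

Let $2\le t\le T-1$ and $n=T-t+1$. The policy $\phi$ takes the wrong action on all of $I_1\times\{0\}$ or on all of $I_2\times\{0\}$. By (5), (9) and (10), its $Q$-value there exceeds $V_n^0$ by at least $(1-q_0)LK_n$. Since $V_n^0(y)\le(q_0/q_1)K_ne^{\bar ry^2}$, we have $\ell(t)\ge\eta_2$ on that set, for a constant $\eta_2>0$. Now (11) gives the result with $\eta=\eta_1\eta_2$. ∎

### C. The Number of Thresholds

Theorem 2 might suggest adding an upper threshold. The next result shows that no fixed number of thresholds restores optimality.

**Theorem 4.** Let $|a|\ge1$, $T\ge5$ and $q_0\in(0,1)$. If $q_1<q_0$ is sufficiently close to $q_0$ and $L=L_\star$, then $S_n^0$ has at least $\lfloor(T-1)/4\rfloor$ connected components for every $n$ with $T/2\le n\le T$. The conclusion persists under sufficiently small perturbations of $(a,\sigma,\gamma,\lambda,q_0,q_1)$.

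*Proof.* Let $q_1=(1-\varepsilon)q_0$ with $\varepsilon=e^{-M}\le1/2$, and let $M\to\infty$. Constants $C$ do not depend on $M$ or $x$. Note that $1\le LK_n\le C$.

*Step 1: a recursion at the critical price.* At $L=L_\star$ we have $k_0=q_1/q_0$. Write $G_n=\min_u[Q_n^1(\cdot\,;u)-k_0V_n^0]$ and use (5) and (6). With $\omega:=k_0(1-q_0)$, this gives
$$G_n=\min\big\{\varepsilon B_n+\omega(D_n-LK_n)_+,\ \ \varepsilon LK_n+\omega(LK_n-D_n)_+\big\},\qquad G_0=\varepsilon.$$
Where $D_n\ge LK_n$, we have $B_n\ge LK_n$, so that $G_n=\varepsilon LK_n\le\varepsilon B_n$. Together with Lemma 1 b), this yields
$$\varepsilon\le G_n\le\min\{\varepsilon N_n,\,C\}\quad\text{everywhere},\tag{12}$$
$$G_n(x)\le C\varepsilon\quad\text{if }D_n(x)\ge LK_n,\tag{13}$$
$$G_n(x)\ge C^{-1}\min\{\varepsilon e^{r_nx^2},1\}\quad\text{if }D_n(x)\le1/2.\tag{14}$$

*Step 2: propagation rules.* Call $\xi>0$ *$n$-active* if $D_n(\sqrt M\,\cdot)\to\infty$ uniformly on a neighborhood of $\xi$. Call it *$n$-idle* if $D_n(\sqrt M\,\cdot)\to0$ uniformly on a neighborhood of $\xi$. Both properties define open sets. Put
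$$\mu:=a-\sqrt\theta,\qquad\nu:=a+\sqrt\theta,\qquad\psi(\xi,y):=\xi^2-(y-a\xi)^2/\theta.$$
Then $\mu>0$ because $\theta<1$, and $\psi(\xi,y)>0$ if and only if $\mu\xi<y<\nu\xi$. We have
$$D_{n+1}(\sqrt M\xi)=\sqrt{\frac M{\pi\theta}}\int_{\mathbb R} e^{M\psi(\xi,y)}\,G_n(\sqrt My)\,dy.\tag{15}$$

R1) *Every $\xi<r_n^{-1/2}$ is $n$-idle, and every $\xi>1$ is $n$-active.* Indeed, (12) gives $\varepsilon e^{x^2}\le D_n\le\varepsilon N_n$.

R2) *If $y$ is $n$-idle and $\psi(\xi,y)+\min\{r_ny^2-1,0\}>0$, then $\xi$ is $(n+1)$-active.* To see this, restrict (15) to a small neighborhood of $y$ and use (14).

R3) *If $\xi<1$ and every point of $[\mu\xi,\nu\xi]$ is $n$-active, then $\xi$ is $(n+1)$-idle.* By compactness, there is an open interval $U\supset[\mu\xi,\nu\xi]$ such that (13) applies on $\sqrt M\,U$ for large $M$. For $\xi'$ near $\xi$, the contribution of $U$ to $D_{n+1}(\sqrt M\xi')$ is at most $Ce^{M(\xi'^2-1)}$. Outside $U$ we have $|y-a\xi'|\ge\sqrt\theta(\xi'+\beta)$ for some fixed $\beta>0$. By (12) and the Gaussian tail bound, that part contributes at most $Ce^{M(\xi'^2-(\xi'+\beta)^2)}$. Both bounds tend to zero uniformly near $\xi$.

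*Step 3: alternation in time.* Let $b:=\sqrt{\mu\nu}$ and $H:=\lfloor(T-1)/2\rfloor$. For $2\le m\le H$ and $m\le n\le T$, define
$$z_{n,m}:=r_m^{-1/2}\,b^{\,m-n}.$$
By Lemma 2 c) in the appendix, $z_{n,m}<1$. By Lemma 2 a) and $b<\nu$, we have $r_nz_{n,m}^2\ge1$, with strict inequality if $n>m$. We claim that:

- if $n-m$ is even, all points slightly below $z_{n,m}$ are $n$-idle;
- if $n-m$ is odd, $z_{n,m}$ is $n$-active.

For $n=m$ this follows from R1). Suppose that the claim holds for some $n<T$ with $n-m$ even, and write $z=z_{n,m}$. We first show that every $\xi\in[z/\nu,z/\mu)$ is $(n+1)$-active.

Case i): $z/\nu<\xi<z/\mu$. The expression in R2) is positive at $y=z$. It is therefore positive at the idle points slightly below $z$.

Case ii): $\xi=z/\nu$. The expression in R2) vanishes at $y=z$. Its left derivative in $y$ there is $-2z/(\sqrt\theta\nu)$ if $n>m$, and $2z\big(r_m-1/(\sqrt\theta\nu)\big)$ if $n=m$. Both are negative, the second by Lemma 2 c). So the expression is again positive slightly below $z$.

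In particular, $z_{n+1,m}=z/b$ is $(n+1)$-active. The active set is open, so it contains $(z/\nu-\beta,\,z/\mu)$ for some $\beta>0$. If $n+2\le T$ and $\xi$ is slightly below $z_{n+2,m}=z/(\mu\nu)$, then $\xi<1$ and $[\mu\xi,\nu\xi]$ lies in that interval. By R3), $\xi$ is $(n+2)$-idle. This proves the claim.

*Step 4: alternation in the error.* Fix $n\ge T/2$. By Lemma 2 a), $z_{n,m+1}/z_{n,m}\le b/\nu<1$. Step 3 thus provides points $1>\xi_2>\dots>\xi_H>0$ that are alternately $n$-active and $n$-idle. The point $2$ is $n$-active by R1).

For large $M$, the function $D_n-LK_n$ is positive at $\sqrt M$ times each of these active points, and negative at $\sqrt M$ times each of the idle ones. Whichever type $\xi_2$ has, $S_n^0$ therefore has at least
$$\lceil(H-1)/2\rceil=\lfloor(T-1)/4\rfloor$$
components. For fixed $M$, this conclusion rests on finitely many strict inequalities. By dominated convergence, their two sides are continuous in the parameters on the open set where Assumption 1 holds. This gives the last assertion. ∎

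### D. The Worst-Case Loss

The threshold policy of [1] is optimal from all initial states at once. Accordingly, define
$$\mathrm{Loss}_T:=\inf_{\phi\ \mathrm{threshold}}\ \sup_{x,c}\ \big[J_T(x,c;\phi)-J_T^\star(x,c)\big].$$

**Theorem 5.** We always have $\mathrm{Loss}_T\le(T-1)\lambda$. Conversely, fix $T\ge2$, $\eta>0$, and any $\lambda,\gamma,\sigma$ with $\theta<1$. Then there are $a\in(0,1)$ and $0<q_1<q_0<1$ for which Assumption 1 holds and $\mathrm{Loss}_T\ge(T-1)\lambda-\eta$.

*Proof.* Consider the policy that transmits in every slot $t<T$ and acts optimally in slot $T$. It is a threshold policy, because $S_1^c=\{x\ge0:(1-k_c)e^{x^2}>L\}$. Let $W_n^c$ be its expected exponential cost with $n$ slots left, so that $W_1^c=V_1^c$. Since $K_n\le B_n$, we have $Q_n^c(\cdot\,;1)\le LV_n^c$. Induction gives, for $n\ge2$,
$$W_n^c\le L^{n-2}Q_n^c(\cdot\,;1)\le L^{n-1}V_n^c,$$
which is the upper bound.

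For the lower bound, let $\Gamma:=(2/\sqrt{1-\theta})^T$. Take $q_0=q$ and $q_1=q^{T+1}$, with $q$ so small that
$$\ln(1+TL^{T-1}q)\le\eta,\qquad 2L^T\Gamma q\le L^{1-T}.\tag{16}$$
We then take $a>0$ small. From (2),
$$r_{j+1}-r_j=\frac{a^2(r_j-r_{j-1})}{(1-\theta r_j)(1-\theta r_{j-1})},\qquad\text{so}\qquad a^{2j}\le r_{j+1}-r_j=O(a^{2j})\ \text{ as }a\to0.\tag{17}$$
For small $a$, Assumption 1 holds and $(1-\theta r_j)^{-1/2}\le2/\sqrt{1-\theta}$ for $j<T$.

Consider any policy that ignores the error, and condition on the channel path. Suppose that exactly $j$ slots precede the first delivery, with $j=T$ if there is none. The runs of errors between deliveries are independent, and a run of $i$ slots after a delivery contributes the factor $N_{i+1}(0)$. The conditional expected exponential cost is therefore at most
$$L^T\Gamma e^{r_jx^2}.\tag{18}$$

Now let $\phi$ be any threshold policy, take $c(0)=0$, and put $W(x):=e^{J_T(x,0;\phi)}$.

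Case i): $\tau_t(0)=\infty$ for some $t$. With probability $q^{t-1}$, the first $t-1$ slots are bad, and then nothing is delivered in slots $1,\dots,t$. Hence $W(x)\ge q^{t-1}e^{r_tx^2}$. Applying (18) to the policy that always transmits gives
$$V_T^0(x)\le L^T\Gamma\big(e^{r_{t-1}x^2}+q^te^{r_Tx^2}\big).$$
Choose $x^2=a^{1-2t}$. By (17),
$$\frac{V_T^0(x)}{W(x)}\le L^T\Gamma\big(q^{1-t}e^{-1/a}+q\,e^{O(a)}\big)\le2L^T\Gamma q$$
for all $t\le T$, once $a$ is small enough. This choice of $a$ does not depend on $\phi$. By (16), $\phi$ loses at least $(T-1)\lambda$ from this initial error.

Case ii): $\tau_t(0)<\infty$ for all $t$. Let $y_1=x$ and $y_{t+1}=ay_t+w(t)$. The event that all slots are bad gives
$$W(x)\ge(Lq)^T\,\mathbb E\Big[e^{\sum_ty_t^2}\,\mathbf 1\{|y_t|\ge\tau_t(0)\text{ for all }t\}\Big].$$
Tilt the law of $(y_t)$ by $e^{\sum_ty_t^2}/N_T(x)$. By (3), the tilted law is Gaussian, its covariance does not depend on $x$, and each mean is a nonzero multiple of $x$. Hence
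$$\liminf_{x\to\infty}W(x)/N_T(x)\ge(Lq)^T.$$

Compare this with the policy that transmits if and only if $c(t-1)=1$ or $t=T$. By (17) and (18), channel paths with a delivery contribute $o(N_T(x))$ to its cost. A path without a delivery has $c(T)=0$, so it either is entirely bad or contains a transition from $1$ to $0$. The first event has probability $q^T$ and involves one attempt. The second has probability at most $Tq_1$. Therefore
$$\limsup_{x\to\infty}V_T^0(x)/N_T(x)\le Lq^T+TL^Tq^{T+1}.$$
It follows that $\sup_xW(x)/V_T^0(x)\ge L^{T-1}/(1+TL^{T-1}q)$. Taking logarithms and using (16) completes the proof. ∎

## V. Conclusion

The threshold theorem of [1] depends on knowing the current channel state. Under a one-slot delay, among channels with $0<q_1\le q_0<1$, it remains true for all sources and prices exactly when the channel is memoryless. With memory, the optimal sensor can be silent at the largest errors, the number of thresholds can grow linearly with the horizon, and the worst-case loss from using a single threshold is $(T-1)\lambda$.

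The lower bounds concern different regimes. The constant in Theorem 3 may be very small, Theorem 4 asserts no large cost gap, and Theorem 5 uses large initial errors. We have not determined all parameters with $L\in(L_-,1/q_0)$ for which a threshold is optimal, nor whether the number of components can grow faster than linearly. Negatively correlated channels and acknowledgment-only feedback are also not covered.

## Appendix

**Lemma 2.** Let $a>0$ and $\nu=a+\sqrt\theta$. Under Assumption 1:

a) $r_{m+1}\ge\nu^2r_m$ for $1\le m\le T-1$.

b) $\theta r_ir_j<1$ whenever $i,j\ge1$ and $i+j\le T$.

c) If $a\ge1$ and $2\le m\le(T-1)/2$, then $\sqrt\theta\,\nu r_m<1$, and $r_m(a^2-\theta)^j>1$ for $0\le j\le T-2$.

*Proof.* a) By (2) and the Cauchy-Schwarz inequality,
$$\frac{r_{m+1}}{r_m}=\frac{\theta}{\theta r_m}+\frac{a^2}{1-\theta r_m}\ge(\sqrt\theta+a)^2.$$

b) The sequence $r_n$ is increasing, so it suffices to treat $j=T-i$. Put $r_i':=1/(\theta r_i)$. Then (2) reads
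$$(r_{i+1}-1)(r_i'-1)=a^2/\theta.$$
For $i=1$, the claim is $\theta r_{T-1}<1$, which is assumed. Suppose that it holds for some $i\le T-2$, that is, $r_i'>r_{T-i}$. Since $r_{T-i}>1$,
$$r_{i+1}-1=\frac{a^2/\theta}{r_i'-1}<\frac{a^2/\theta}{r_{T-i}-1}=r_{T-i-1}'-1.$$
This is the claim for $i+1$.

c) Parts a) and b) give $\theta\nu^2r_m^2\le\theta r_mr_{m+1}<1$. Since $a\ge1$, we have $r_n\ge n$. Hence b) gives $\theta<1/(r_2r_{T-2})\le1/(2(T-2))$, and so
$$(a^2-\theta)^j\ge(1-\theta)^{T-2}\ge1-(T-2)\theta>1/2.$$
As $r_m\ge2$, the result follows. ∎

## References

[1] M. Dutta and R. Singh, "Optimal risk-sensitive scheduling policies for remote estimation of autoregressive Markov processes," arXiv:2403.13898, 2024.

[2] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," *IEEE Trans. Autom. Control*, vol. 65, 2020. Numbering as in arXiv:1807.09706.

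[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, "Infinite horizon optimal transmission power control for remote state estimation over fading channels," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] M. Dutta and R. Singh, "Optimal scheduling policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2303.16285, 2023.

[6] M. Dutta, R. Singh, and S. Bhatnagar, "Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2512.21630, 2025.

[7] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

[8] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," arXiv:1804.02609, 2018.

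[9] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, 1972.

[10] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[11] P. Whittle, *Risk-Sensitive Optimal Control*. Wiley, 1990.

[12] M. G. Ávila-Godoy, *Controlled Markov Chains with Exponential Risk-Sensitive Criteria: Modularity, Structured Policies and Applications*, Ph.D. dissertation, University of Arizona, 1999.

[13] R. Singh, X. Guo, and E. Modiano, "Risk-sensitive optimal control of queues," arXiv:1708.08178, 2017.

[14] N. Bäuerle, M. Pitera, and Ł. Stettner, "Blackwell optimality and policy stability for long-run risk sensitive stochastic control," arXiv:2406.15952, 2024.

[15] V. S. Borkar and S. P. Meyn, "Risk-sensitive optimal control for Markov decision processes with monotone cost," *Math. Oper. Res.*, vol. 27, 2002.
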